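# A short proof of a convergence criterion, and a counterexample, for the Liu–Feng algorithm for nonlinear symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Feng stated that their derivative-free three-term algorithm for symmetric equations $F(x)=0$ is globally convergent when the level set is bounded and the Jacobian is bounded and uniformly nonsingular. We show that this statement is false as printed. Under the same assumptions, we give a short proof that the residuals of an infinite run tend to zero if and only if the finite-difference increments do. This yields the Liu–Feng conclusion for every run that satisfies the estimates on which their proof relies. It also yields that conclusion with no extra hypothesis once the difference parameter is safeguarded and the method is restarted at zero denominators. The proof rests on the fact that two consecutive projections in the method have product zero.

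**Keywords:** Nonlinear symmetric equations, Derivative-free method, Conjugate gradient method, Global convergence, Counterexample.

## 1. Introduction

This paper concerns the system
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ is continuously differentiable and its Jacobian $J(x)$ is symmetric. The merit function $f=\frac12\|F\|^2$ then has gradient $\nabla f=JF$, which can be approximated by a difference quotient of $F$ in the direction $F$.

Li and Fukushima [3] used this approximation in a Gauss–Newton-based BFGS method. Li and Wang [4] and Zhou and Shen [5] carried it over to conjugate gradient methods. Liu and Feng [1] combined it with the three-term direction of Liu and Li [2]. Their main result, [1, Theorem 3.1], asserts that $\|F(x_k)\|\to0$ under Assumption H of Section 3. The argument consists of four lemmas and a proof by contradiction. It also uses a sufficient descent inequality, [1, (2.15)], whose proof is omitted. We know of no other proof or correction of this theorem. (The comment [6] concerns a different paper of Liu and Feng.)

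The theorem cannot be proved as printed, because both it and the descent inequality are false. Theorem 4.1 gives a smooth planar counterexample with the parameters used in [1], in which no denominator vanishes. We prove the following instead, under Assumption H.

- An infinite run satisfies $\|F(x_k)\|\to0$ exactly when the increments in the difference quotient tend to zero (Theorem 3.1).
- The original algorithm has this property whenever $\|d_k\|\ge c\|F(x_k)\|$ for some $c>0$ and all large $k$. This includes every run for which the estimates of [1] hold (Corollary 3.1(i)).
- With a restart at zero denominators and a safeguard on the difference parameter, Assumption H alone suffices (Corollary 3.1(ii)).

The proof has one lemma and uses no result of [1]. It needs no sufficient descent inequality, no separate estimates of the conjugate gradient parameters and no lower bound on the step-size.

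Several ingredients come from earlier work. The factorization of the direction is displayed in [1], where it is attributed to [2]. The curvature estimate for small steps is of the kind used in [3], and the use of the last rejected trial step is the standard Armijo argument [7]. Dispensing with sufficient descent, in particular by examining two consecutive iterations, has precedents in Dai and Yuan [8] and Dai et al. [9]. That conjugacy fixes the search lines in the plane is also exploited in the counterexamples of Dai [10] and Diao [11]. Our contribution is the use of identity (2.8) below, the resulting criterion, and the example.

Section 2 describes the algorithm, Section 3 proves the convergence results, and Section 4 gives the counterexample. Norms are Euclidean, and we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

## 2. Algorithm

Given a difference parameter $t_k>0$, put
$$g_k=\frac{F(x_k+t_kF_k)-F_k}{t_k}, \tag{2.1}$$
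and let
$$s_k=x_{k+1}-x_k,\qquad \gamma_k=F_{k+1}-F_k,\qquad y_k=F(x_k+\gamma_k)-F_k .$$
The directions of [1] are $d_0=-g_0$ and
$$d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1}, \tag{2.2}$$
where
$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$
If $d_{k-1}^Ty_{k-1}=0$, we restart with $d_k=-g_k$. This convention changes no run that is defined in [1].

Fix $\sigma,\rho\in(0,1)$ and positive numbers $\eta_k$ with $\sum_k\eta_k\le\eta<\infty$. The step-size $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
$$f(x_k+\alpha d_k)\le f(x_k)-\sigma\|\alpha d_k\|^2+\eta_k. \tag{2.3}$$
It exists because $f$ is continuous and $\eta_k>0$.

**Algorithm 2.1**

- Step 0: Take $x_0\in R^n$ and $t_0>0$, and let $k=0$.
- Step 1: Terminate if $F_k=0$. Otherwise form $g_k$ and $d_k$.
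- Step 2: Find $\alpha_k$ from (2.3) and put $x_{k+1}=x_k+\alpha_kd_k$.
- Step 3: Choose $t_{k+1}\in(0,1]$, increase $k$ by one and return to Step 1.

The algorithm of [1] uses the *original rule*
$$t_{k+1}=\alpha_k. \tag{2.4}$$
For a constant $c>0$ and a positive sequence $\varepsilon_k\to0$, we also consider the *safeguarded rule*
$$t_{k+1}=\begin{cases}\alpha_k,&\text{if }\|d_k\|\ge c\|F_k\|,\\ \min\{\alpha_k,\varepsilon_k\},&\text{otherwise.}\end{cases} \tag{2.5}$$

**Remark 2.1**

(i) Define
$$Q_k=\frac{y_{k-1}d_{k-1}^T}{d_{k-1}^Ty_{k-1}},\qquad P_k=I-Q_k, \tag{2.6}$$
with $Q_k=0$ when $k=0$ or the denominator vanishes. Expanding $P_k^TP_kg_k$ and comparing with (2.2) gives
$$d_k=-P_k^TP_kg_k,\qquad -g_k^Td_k=\|P_kg_k\|^2. \tag{2.7}$$
Since $Q_k^2=Q_k$, we have $P_kQ_k=0$, and hence $d_k^TQ_k=0$. As $Q_{k+1}$ is a multiple of $y_kd_k^T$, it follows that
$$Q_{k+1}Q_k=0. \tag{2.8}$$

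(ii) If $Q_k\ne0$, then $P_ky_{k-1}=0$, so $d_k=0$ whenever $g_k$ is parallel to $y_{k-1}$. This always happens when $n=1$. Thus the inequality $g_k^Td_k\le-u\|g_k\|^2$ with $u>0$, claimed in [1, (2.15)], is not valid in general.

## 3. Global Convergence

Let $\Omega=\{x\mid f(x)\le f(x_0)+\eta\}$. We work under the hypotheses of [1].

**Assumption H**

(i) $\Omega$ is bounded.

(ii) On an open convex set $V\supset\Omega$, the Jacobian is continuous and symmetric, and $\|J(x)\|\le M$.

(iii) There is $m>0$ such that $\|J(x)p\|\ge m\|p\|$ for all $x\in V$ and $p\in R^n$.

A finite run ends at a solution of (1.1), so only infinite runs need to be considered.

**Lemma 3.1.** *Under Assumption H, every infinite run of Algorithm 2.1 stays in $\Omega$, satisfies $s_k\to0$, and has $\{Q_k\}$ bounded.*

**Proof.** Summing (2.3) gives
$$f(x_{k+1})+\sigma\sum_{j=0}^k\|s_j\|^2\le f(x_0)+\eta,$$
so $x_k\in\Omega$ and $s_k\to0$. The set $\Omega$ is compact, and $J$ and $\nabla f$ are uniformly continuous on a compact neighbourhood of it. Hence, for every sequence $h_k\to0$,
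$$F(x_k+h_k)-F_k=J_kh_k+o(\|h_k\|), \tag{3.1}$$
$$f(x_k+h_k)-f(x_k)=\nabla f(x_k)^Th_k+o(\|h_k\|). \tag{3.2}$$
Applying (3.1) to $s_k$ and then to $\gamma_k$ gives $y_k=J_k^2s_k+o(\|s_k\|)$. By symmetry, $s_k^TJ_k^2s_k=\|J_ks_k\|^2$. So for large $k$,
$$\|y_k\|\le2M^2\|s_k\|,\qquad s_k^Ty_k\ge\tfrac12m^2\|s_k\|^2 .$$
For these $k$, either $Q_{k+1}=0$ or $\|Q_{k+1}\|=\|y_k\|\|s_k\|/s_k^Ty_k\le4M^2/m^2$. ∎

**Theorem 3.1.** *Under Assumption H, an infinite run of Algorithm 2.1 satisfies*
$$\lim_{k\to\infty}\|F_k\|=0$$
*if and only if $t_kF_k\to0$.*

**Proof.** Necessity is clear, since $t_k\le1$ for $k\ge1$. Suppose that $t_kF_k\to0$. As $\{F_k\}$ is bounded, (3.1) with $h_k=t_kF_k$ gives
$$g_k-\nabla f(x_k)\to0. \tag{3.3}$$
By Lemma 3.1 and (2.7), $\{g_k\}$ and $\{d_k\}$ are therefore bounded, and $g_{k+1}-g_k\to0$.

If $\alpha_k=1$, then $-g_k^Td_k=-g_k^Ts_k=o(1)$. If $\alpha_k<1$, the trial step $h_k=s_k/\rho$ was rejected, so (3.2) and (3.3) give
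$$-\sigma\|h_k\|^2<f(x_k+h_k)-f(x_k)=g_k^Th_k+o(\|h_k\|).$$
Dividing by $\alpha_k/\rho$ yields $-g_k^Td_k\le o(1)\|d_k\|=o(1)$. By (2.7), the two cases together show that $P_kg_k\to0$.

Now (2.8) says that $Q_{k+1}P_k=Q_{k+1}$. Since $\{Q_k\}$ is bounded,
$$g_{k+1}=P_{k+1}g_{k+1}+Q_{k+1}(g_{k+1}-g_k)+Q_{k+1}P_kg_k\longrightarrow0 .$$
By (3.3), $m\|F_k\|\le\|J_kF_k\|=\|\nabla f(x_k)\|\to0$. ∎

**Corollary 3.1.** *Under Assumption H, an infinite run of Algorithm 2.1 satisfies $\|F_k\|\to0$ in each of the following cases:*

*(i) the original rule (2.4) is used, and $\|d_k\|\ge c\|F_k\|$ for some $c>0$ and all large $k$;*

*(ii) the safeguarded rule (2.5) is used.*

**Proof.** Put $\varepsilon_k=0$ in case (i). In both cases, for large $k$,
$$t_{k+1}\|F_{k+1}\|\le t_{k+1}\|F_k\|+\|\gamma_k\|\le\frac{\|s_k\|}{c}+\varepsilon_k\|F_k\|+\|\gamma_k\| .$$
The right side tends to zero by Lemma 3.1 and (3.1), so Theorem 3.1 applies. ∎

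**Remark 3.1**

(i) The proof in [1] relies on the estimates $g_k^Td_k\le-u\|g_k\|^2$ and $\|g_k\|\ge m\|F_k\|$, numbered (2.15) and (3.6) there. Together they imply $\|d_k\|\ge um\|F_k\|$. Corollary 3.1(i) therefore covers every run to which that proof applies. On such a run, rule (2.5) with $c\le um$ coincides with the original rule.

(ii) The safeguard costs no extra evaluation of $F$. With $\varepsilon_k=10^4/(k+1)$ it leaves the first $10^4$ iterations unchanged, and hence all the experiments reported in [1].

## 4. A Counterexample

We now show that the extra hypothesis in Corollary 3.1(i) cannot simply be dropped. This section is not needed for the proofs above. In the example, short steps along one line alternate with unit steps along another. Each unit step spoils the next difference quotient and produces an uphill direction.

**Theorem 4.1.** *Take $\sigma=10^{-4}$, $\rho=0.4$ and $\eta_k=(10^4+k)^{-2}$, as in [1]. There are a smooth map $F:R^2\to R^2$ and a point $x_0$, satisfying Assumption H with $V=R^2$, such that for every $t_0>0$ Algorithm 2.1 with the original rule (2.4) gives*
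$$d_k^Ty_k>0\quad\text{and}\quad\|F_k\|^2\ge\tfrac{25}{8}\qquad\text{for all }k\ge0 .$$

**Proof.** Let $\varphi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $4$ on $[\frac12,\infty)$. Define
$$F(x)=Ax+\varphi(w^Tx)\,w,\qquad A=\tfrac58\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad w=\begin{pmatrix}-3\\5\end{pmatrix}.$$
The Jacobian $A+\varphi'(w^Tx)ww^T$ is symmetric and bounded, and its eigenvalues are at least $\frac58$. Also $x^TF(x)\ge\frac58\|x\|^2$, so the level sets of $f$ are bounded. Thus Assumption H holds for every $x_0$.

Put $p=(2,1)^T$ and $q=(2,-1)^T$. Then
$$A^2p=\tfrac{25}{32}(1,2)^T,\quad A^2q=\tfrac{25}{32}(1,-2)^T,\quad p^TA^2q=0,\quad p^TA^2p=q^TA^2q=\tfrac{25}{8},$$
$$w^Tp=-1,\quad w^Tq=-11,\quad w^TAp=\tfrac52,\quad w^TAq=-10 .$$
Write $x_k=a_kp+b_kq$, and call $x_k$ *positive* if $a_k,b_k>0$. At a positive point $w^Tx_k<0$, so
$$F_k=Ax_k,\qquad f(x_k)=\tfrac{25}{16}(a_k^2+b_k^2). \tag{4.1}$$
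We record three facts about a positive point $x_k$.

**(a)** *If $t_k\le\frac25$ or $a_k\le4b_k$, then $g_k=A^2x_k$. If $t_k=1$, $a_k\ge1$ and $b_k\le\frac3{80}$, then $g_k=A^2x_k+4w$.*

Indeed,
$$w^T(x_k+t_kF_k)=-a_k-11b_k+t_k\left(\tfrac52a_k-10b_k\right).$$
This is negative in the first case and at least $\frac{57}{80}>\frac12$ in the second.

**(b)** *Suppose that $x_{k+1}$ is positive and $a_{k+1}\le\frac75a_k$. If $d_k$ is a nonzero multiple of $p$, then $d_k^Ty_k>0$ and $d_{k+1}=-\frac5{16}(q^Tg_{k+1})q$. The same holds with $p$ and $q$ exchanged.*

Here $\gamma_k=As_k$ and
$$w^T(x_k+\gamma_k)=\tfrac52a_{k+1}-\tfrac72a_k-b_k-10b_{k+1}<0 .$$
Hence $y_k=A^2s_k$ and $d_k^Ty_k>0$. If $d_k$ is a multiple of $p$, then $Q_{k+1}=\frac8{25}A^2pp^T$. Since $I=\frac8{25}A^2(pp^T+qq^T)$, we get $P_{k+1}=\frac8{25}A^2qq^T$ and $P_{k+1}^TP_{k+1}=\frac5{16}qq^T$. Now use (2.7). The other case is identical.

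**(c)** *If $g_k=A^2x_k$ and $d_k=-\frac5{16}(q^Tg_k)q$, then $\alpha_k=1$, $a_{k+1}=a_k$ and $b_{k+1}=\frac3{128}b_k$.*

In this case $d_k=-\frac{125}{128}b_kq$. By (4.1), the unit step lowers $f$ by more than $b_k^2$, while $\sigma\|d_k\|^2<5\sigma b_k^2$. So it is accepted.

Start from $x_0=\frac83p+\frac85q$. By (a), $g_0=A^2x_0=\frac53p$ for every $t_0>0$. The unit step lowers $f$ by $\frac{25}{16}\cdot\frac{55}9>\sigma\|d_0\|^2$, so $x_1=p+\frac85q$. Facts (a), (b) and (c) then give $\alpha_1=1$ and $x_2=p+\frac3{80}q$.

By (2.3), $f(x_j)\le f(x_2)+10^{-4}$ for all $j\ge2$. Hence (4.1) shows that
$$a_j<1.1\quad\text{whenever }j\ge2\text{ and }x_j\text{ is positive.} \tag{4.2}$$

We claim that for every even $k\ge2$,
$$t_k=1,\qquad a_k\ge1,\qquad 0<b_k\le\tfrac3{80},\qquad d_k=-\tfrac5{16}(p^Tg_k)p. \tag{4.3}$$
For $k=2$ this follows from the above and (b). If (4.3) holds at $k$, then (a) and (4.2) give $d_k=\lambda p$ with
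$$\lambda=\tfrac5{16}\left(4-\tfrac{25}8a_k\right)>\tfrac{45}{256}>0.1 .$$
Thus $x_{k+1}$ is positive, with $a_{k+1}=a_k+\alpha_k\lambda$ and $b_{k+1}=b_k$. By (4.2), $a_{k+1}<1.1$, which rules out $\alpha_k=1$. Hence $t_{k+1}=\alpha_k\le\frac25$, and also $a_{k+1}\le\frac75a_k$.

By (a) and (b), fact (c) applies at index $k+1$. It gives $t_{k+2}=1$, $a_{k+2}=a_{k+1}>1$ and $b_{k+2}=\frac3{128}b_k$. One more use of (b) proves (4.3) at $k+2$.

Every iterate is therefore positive with $a_k\ge1$, and (b) applies at every step. So $d_k^Ty_k>0$, and $\|F_k\|^2\ge\frac{25}8$ by (4.1). ∎

## 5. Conclusions

Theorem 3.1 of [1] is false as printed, even for a smooth map with a uniformly positive definite Jacobian. Under Assumption H, its conclusion holds exactly for those runs whose finite-difference increments tend to zero. The proof is short because the line search forces $P_kg_k\to0$, and the identity $Q_{k+1}Q_k=0$ then forces $g_k\to0$. The criterion covers all runs that satisfy the estimates used in [1], and all runs of the safeguarded algorithm.
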